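\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}

\title{Deciding Global Identification of Structural Models\\ with Uncorrelated Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structural vector autoregressions, orthogonal factor models, and linear causal models with feedback all involve a matrix that the data determine only up to an orthogonal transformation. Linear restrictions, usually zeros, are imposed on each equation to remove this ambiguity. The known rank conditions for global identification are sufficient, but they are not necessary for overidentified models. In this work, we give a rank condition that is both necessary and sufficient for global identification at almost every parameter value, and we show that it can be tested in randomized polynomial time. When it holds, the structure is a rational function of the data, up to signs. When it fails, almost no parameter value is identified. As consequences, we obtain the sharp counting rule for global identification and decide generic identifiability for every directed graph with independent errors. The test includes as a special case a row-wise masked-matrix condition from unitary transform learning, and its analysis uses stress matrices from rigidity theory.

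\medskip\noindent
\emph{Keywords:} Global identification, Structural vector autoregressions, Cyclic structural equation models, Rotational uniqueness, Sparse representations.
\end{abstract}

\section{Introduction}

Many statistical models explain observed variables through uncorrelated shocks. Rotating the shocks leaves all second moments unchanged, so the coefficients are meaningful only if prior restrictions exclude every rotation other than a change of signs. Whether \emph{small} rotations are excluded can be read from a Jacobian. Whether \emph{all} rotations are excluded is a question about the real solutions of a system of quadratic equations. This work shows that, for almost every parameter value, the second question also reduces to linear algebra. We first review its history and then describe the test and our contributions.

\subsection{Background}

The question has been studied in three settings. In factor analysis, Anderson and Rubin \cite{AR} fixed the rotation by a triangular pattern of zero loadings, and Jennrich \cite{Jen} showed that prescribing the right number of loadings need not give uniqueness. Algina \cite{Alg} proposed a necessary and sufficient condition for global uniqueness. Bekker \cite{Bek} gave a counterexample to it, characterized local uniqueness, and showed that the problem is equivalent to identifying simultaneous equations under covariance restrictions.

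For structural vector autoregressions (SVARs), the standard reference is Rubio-Ram\'irez, Waggoner, and Zha \cite{RWZ}. Their rank condition is sufficient for global identification. It is also necessary for \emph{exact} identification, where almost every reduced form arises from exactly one structure (see \cite{BKnote} for a qualification of the associated counting rule). The condition is recursive: with $n$ equations, it needs one equation with at least $n-1$ restrictions, another with at least $n-2$, and so on. It therefore says nothing about overidentified models whose restrictions are spread more evenly. Bacchiocchi and Kitagawa \cite{BK} studied models that are locally but not globally identified, and computed the equivalent structures by solving polynomial systems. Gr\"obner bases give a general method \cite{GSS,KK}, but without a polynomial bound on the running time.

For linear structural equation models, the half-trek criterion of Foygel, Draisma, and Drton \cite{FDD} provides one sufficient and one necessary condition for generic identifiability. Finding an efficient criterion that closes the gap is a well-known problem \cite{Drt}. Generic identifiability can be decided in polynomial space \cite{DZBL}, and in randomized polynomial time when the directed edges form a tree \cite{GB}. With independent errors, acyclic graphs are identifiable by regression, so all the difficulty comes from feedback. Graphs without two-cycles are locally identifiable \cite{ADDOW}, yet a directed cycle is not globally identifiable \cite{DFS,FDD}. The sufficient half-trek condition never applies to a strongly connected graph with independent errors and more than one vertex. To our knowledge, no efficient necessary and sufficient test was known in any of the three settings.

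\subsection{Identification Problem and Algorithm}\label{sec:form}

Let $L_1,\dots,L_n$ be linear subspaces of $\R^N$. The \emph{model} $\cL$ is the space of $n\times N$ matrices $Z$ whose rows $z_1^T,\dots,z_n^T$ satisfy $z_k\in L_k$. Zero restrictions correspond to coordinate subspaces. Given $Z\in\cL$, we consider the solutions $W$ of
\begin{equation}\label{eq:prob}
WZ\in\cL,\qquad W^TW=\Id .
\end{equation}
Let $\nu(Z)$ be the number of real solutions, counted up to the signs of their rows. We call $Z$ \emph{identified} if $\nu(Z)=1$, i.e., if every solution is diagonal. We call the model identified if almost every $Z\in\cL$ is.

A local version of this problem arises in the analysis of unitary transform learning by Ravishankar, Ma, and Needell \cite{RMN}. Once their alternating algorithm has found the support of a sparse matrix $Z$, its error $\Delta$ lies in the corresponding space $\cL$. They expand the orthogonal factor to first order in $\Delta$ and bound the result one row at a time. For $ZZ^T=\Id$, this gives local convergence when
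\[
q=\max_k\|D_kZ\Pi_k\|_2<1,
\]
where $D_k$ zeros out row $k$ and the mask $\Pi_k$ is the orthogonal projector onto $L_k$. We read this condition through the identity
\begin{equation}\label{eq:link}
\Pi_k(\Id-Z^TZ)\Pi_k=\Pi_k-z_kz_k^T-(D_kZ\Pi_k)^T(D_kZ\Pi_k).
\end{equation}
Since $D_kZz_k=0$, the condition $q<1$ says that for each $k$, the masked matrix on the left annihilates only the multiples of $z_k$ within $L_k$.

The matrix $\Id-Z^TZ$ is orthogonal to every first-order variation $Z^T\Delta+\Delta^TZ$ of the Gram matrix. Our test has the same row-wise form but uses \emph{all} symmetric matrices that are orthogonal to the variations with $\Delta\in\cL$. For a set $J$ of rows and $k\in J$, define
\begin{align}
\cS(Z,J)&=\{\Omega=\Omega^T\in\R^{N\times N}:\ \Pi_l\Omega z_l=0\ \ \forall\, l\in J\},\label{eq:S}\\
\cK_k(Z,J)&=\{v\in L_k:\ \Pi_k\Omega v=0\ \ \forall\,\Omega\in\cS(Z,J)\}.\label{eq:K}
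\end{align}
Borrowing a term from rigidity theory, we call the elements of $\cS(Z,J)$ \emph{stresses}. The space $\cK_k(Z,J)$ always contains $z_k$. Algorithm~\ref{alg} looks for a row for which it contains nothing else up to scale, removes that row, and repeats.

\begin{algorithm}
\caption{Test for Global Identification}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} Subspaces $L_1,\dots,L_n$ and a trial matrix $Z\in\cL$
\State \textbf{Output:} Accept or reject
\State Reject if $\rank Z<n$, or if $KZ\in\cL$ for some skew-symmetric $K\neq0$
\State \textbf{Initialize:} $J=\{1,\dots,n\}$
\While{$J\ne\emptyset$}
\State Find $k\in J$ with $\dim\cK_k(Z,J)=1$, and reject if there is none
\State $J=J\setminus\{k\}$
\EndWhile
\State Accept
\end{algorithmic}
\end{algorithm}

The projector onto the orthogonal complement of $\spn\{z_l:l\in J\}$ is always a stress. Using it alone in \eqref{eq:K} gives the space $L_k\cap\spn\{z_l:l\in J\}$, and the loop then reduces to the rank condition of \cite{RWZ}, up to the ordering of the equations.

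\subsection{Contributions}

We prove that Algorithm~\ref{alg} decides global identification for every model $\cL$. Acceptance of a single matrix certifies the model, and a random integer matrix is such a certificate with high probability whenever one exists. We also show that a model is identified either almost everywhere or almost nowhere, and that real, complex, and rational identification coincide. We then determine which numbers of restrictions permit global identification and specialize the results to SVARs and directed graphs.

The passage from first-order information to global uniqueness follows the theory of generic global rigidity. Lemma~\ref{lem:share} adapts an argument of Connelly \cite{Con}, and the use of a degree modulo two on the common kernel of the stresses is due to Gortler, Healy, and Thurston \cite{GHT}. Similar contact loci give sufficient conditions for tensor identifiability \cite{CO}. The criterion of \cite{GHT} does not carry over as it stands: a triangular model has no nonzero stress for the full set of rows, and is nevertheless identified. We show that the degree argument can break down only at a row with $\dim\cK_k=1$, and that such a row can be removed without changing $\nu$.

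\subsection{Organization}

Section~\ref{sec:analysis} states and proves the results. Section~\ref{sec:ex} works through three examples, and Section~\ref{sec:concl} lists the remaining questions. Two secondary proofs are given in the appendices.

\section{Identification Analysis}\label{sec:analysis}

We first fix the notation and assumptions, then state all the results, and finally give the proofs.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and use the trace inner product on matrices. The rows of $Y$, $V$, and $\Delta$, viewed as column vectors, are $y_k$, $v_k$, and $\delta_k$. The Gram map and its derivative at $Z$ are
\[
\Phi(Z)=Z^TZ=\sum_k z_kz_k^T,\qquad A_Z(\Delta)=Z^T\Delta+\Delta^TZ\quad(\Delta\in\cL).
\]
For $J\subseteq[n]$, the submodel $\cL_J$ and the submatrix $Z_J$ retain the rows in $J$. We omit $J$ from \eqref{eq:S} and \eqref{eq:K} when $J=[n]$, and we let $\cK(Z)$ be the space of matrices $V$ with $v_k\in\cK_k(Z)$ for all $k$. Removing rows enlarges the space of stresses, so
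\begin{equation}\label{eq:mono}
z_k\in\cK_k(Z,J')\subseteq\cK_k(Z,J)\qquad\text{for }k\in J'\subseteq J.
\end{equation}
The number of restrictions on row $k$ is $c_k=N-\dim L_k$. We fix a basis of each $L_k$, which gives coordinates on $\cL$. The field generated by the entries of these bases is denoted $\F$.

\subsection{Assumptions}

We use the following two conditions.
\begin{enumerate}
\item[$(A_1)$] \textbf{Full rank:} The model $\cL$ contains a matrix of rank $n$.
\item[$(A_2)$] \textbf{Generic parameters:} The coordinates of $Z\in\cL$ are algebraically independent over $\F$. Such a $Z$ is called \emph{generic}.
\end{enumerate}
Assumption $(A_1)$ involves no loss of generality. Replacing each $L_k$ by $L_k\oplus\R^n$ appends $n$ unrestricted columns, which enforces $(A_1)$ and leaves the solutions of \eqref{eq:prob} unchanged. We call this \emph{padding}.

Since $\F$ is countable, $(A_2)$ holds for almost every $Z$. A matrix whose entries are polynomials over $\F$ in the coordinates attains its largest rank at every generic point. Both assumptions pass to submodels.

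\subsection{Results}

Theorem~\ref{thm:main} characterizes the identified models, and Theorem~\ref{thm:rp} bounds the cost of recognizing them. Proposition~\ref{prop:count} gives the counting rule. The remaining statements concern SVARs and directed graphs.

\subsubsection{Main Results}

\begin{theorem}\label{thm:main}
Under Assumption $(A_1)$, exactly one of the following holds.
\begin{enumerate}
\item[(I)] Algorithm~\ref{alg} accepts every generic $Z$. For every such $Z$, all real or complex solutions of \eqref{eq:prob} are diagonal, and the entries of each $z_kz_k^T$ are rational functions of $Z^TZ$ with coefficients in $\F$.
\item[(II)] Algorithm~\ref{alg} rejects every $Z\in\cL$. For every generic $Z$, the number $\nu(Z)$ is even or infinite, so $Z$ is not identified.
\end{enumerate}
Case (I) holds if and only if, for generic $Z$,
\begin{equation}\label{eq:crit}
\text{every nonempty }J\subseteq[n]\text{ contains a row }k\text{ with }\dim\cK_k(Z,J)=1.
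\end{equation}
\end{theorem}

\begin{theorem}\label{thm:rp}
Suppose that the $L_k$ are given by rational bases and satisfy $(A_1)$. Draw the coordinates of $Z$ independently and uniformly from $\{1,\dots,M\}$. Then Algorithm~\ref{alg} runs in time polynomial in the input size and $\log M$. It never accepts if the model is not identified, and it accepts with probability at least $1-4n^2N^2/M$ otherwise. In particular, deciding whether a model is identified is in the complexity class $\mathsf{RP}$.
\end{theorem}

Applications often restrict only the shocks of interest. This case reduces to the one above.

\begin{remark}\label{rem:partial}
Suppose that $L_k=\R^N$ for $k>m$. In $\R^N\oplus\R^{n-m}$, set $\tilde L_k=L_k\oplus\R^{n-m}$ for $k\le m$ and $\tilde L_{m+i}=\R^N\oplus\spn\{e_1,\dots,e_i\}$. The model $\tilde\cL$ is identified if and only if, for almost every $Z\in\cL$, every real solution of \eqref{eq:prob} has $k$th row $\pm e_k^T$ for all $k\le m$.
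\end{remark}

\subsubsection{Number of Restrictions}

The classical order condition asks for at least $\binom n2$ restrictions in total. The next result gives the strongest necessary condition that depends on the counts alone.

\begin{proposition}\label{prop:count}
If the model is identified, then for every nonempty $J\subseteq[n]$,
\begin{equation}\label{eq:count}
\sum_{k\in J}c_k\ge\binom{|J|}{2},\quad\text{with equality only if }\ \{c_k:k\in J\}=\{0,1,\dots,|J|-1\}.
\end{equation}
Conversely, let $N\ge n$, and let integers $0\le c_k<N$ satisfy \eqref{eq:count} for all nonempty $J$. Then almost every choice of subspaces with these codimensions gives an identified model.
\end{proposition}

For example, $\binom n2+1$ restrictions in general position, spread as evenly as possible, give an identified model. Each equation then carries only about $n/2$ restrictions.

\subsubsection{Structural Autoregressions and Directed Graphs}

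An SVAR has the form $y_t^TA_0=x_t^TA_++\varepsilon_t^T$, where $x_t$ collects the lags and $\varepsilon_t$ is standard Gaussian. The parameters observationally equivalent to $\theta=(A_0,A_+)$ are $\theta P=(A_0P,A_+P)$ with $P$ orthogonal. Following \cite{RWZ}, let $f$ be a $C^1$ submersion from an open, rotation-invariant set of parameters to $\R^{N\times n}$, with $f(\theta P)=f(\theta)P$. The restrictions are $Q_kf(\theta)e_k=0$ for $k\in[n]$, with given matrices $Q_k$. This covers linear restrictions on coefficients and on short-run and long-run impulse responses. We assume that the manifold $\mathcal R$ of parameters satisfying the restrictions is nonempty.

\begin{corollary}\label{cor:svar}
Let $L_k=\ker Q_k$, padded if necessary. In case (I), the SVAR is globally identified, up to the signs of its equations, at almost every point of $\mathcal R$. In case (II), it is globally identified at almost no point of $\mathcal R$.
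\end{corollary}

Next, a directed graph on $[n]$ without loops defines the model $X=\Lambda^TX+\varepsilon$. Here $\Lambda_{ik}=0$ unless $i\to k$, the matrix $\Id-\Lambda$ is invertible, and the errors are independent with variances $\omega_k>0$. Cycles of every length, including two, are allowed. The graph is \emph{generically identifiable} if the covariance of $X$ determines almost every $(\Lambda,\omega)$. It is \emph{rationally identifiable} if this is achieved by rational formulas \cite{FDD}. Let $F_k$ consist of $k$ and its parents.

\begin{corollary}\label{cor:sem}
Let $L_k=\spn\{e_i:i\in F_k\}$. Generic identifiability of the graph, rational identifiability of the graph, and case (I) are equivalent. They can be decided in randomized polynomial time.
\end{corollary}

For two classes of graphs, the test can be carried out by inspection. A graph is \emph{oriented} if it has no two-cycles. A \emph{v-structure} is a pair of edges $a\to k\leftarrow b$ with $a$ and $b$ distinct and nonadjacent.

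\begin{proposition}\label{prop:graph}
\begin{enumerate}
\item[(a)] An oriented graph in which every edge belongs to a v-structure is rationally identifiable. Hence all but a fraction $2n^2(8/9)^{n-2}$ of the oriented graphs on $[n]$ are both rationally identifiable and strongly connected.
\item[(b)] An oriented graph without v-structures is generically identifiable if and only if it is acyclic.
\end{enumerate}
\end{proposition}

Thus almost every oriented graph is identifiable, although it satisfies neither the rank condition of \cite{RWZ} nor the sufficient half-trek condition of \cite{FDD}.

\subsection{Proofs of Theorems, Corollaries, and Propositions}

Lemmas~\ref{lem:lin} and \ref{lem:rank} contain the linear algebra. Lemma~\ref{lem:share} confines every competitor of $Z$ to $\cK(Z)$. Lemmas~\ref{lem:flat} and \ref{lem:parity} produce a competitor when the algorithm stalls. Proposition~\ref{prop:graph} and Remark~\ref{rem:partial} are proved in the appendices. We use three standard facts.
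\begin{enumerate}
\item[(F1)] For $x\in\R^m$, the gradients at $x$ of the polynomials over $\F$ that vanish at $x$ span a space of dimension $m-\trdeg_\F\F(x)$. If $x=g(t)$, where $g$ is polynomial over $\F$ and $t$ has algebraically independent entries, then $\trdeg_\F\F(x)$ is the rank of the Jacobian of $g$ at $t$. Both statements are forms of the Jacobian criterion in characteristic zero \cite[Ch.~VIII]{Lang}.
\item[(F2)] A polynomial image of $\R^m$ is semialgebraic of dimension at most $m$ \cite{BCR}. Removing a closed semialgebraic set of codimension at least two from a real vector space leaves it connected.
\item[(F3)] For a proper smooth map between boundaryless manifolds of equal dimension, with connected target, the parity of the number of preimages is the same at all regular values \cite{Hir,GHT}. Points outside the image count as regular values.
\end{enumerate}

\subsubsection{Proof of Theorem~\ref{thm:main}}

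\begin{lemma}[The orthogonal ambiguity and its linearization]\label{lem:lin}
Let $Z\in\cL$ have rank $n$, and let $Y$ be a real or complex $n\times N$ matrix.
\begin{enumerate}
\item[(a)] $\Phi(Y)=\Phi(Z)$ if and only if $Y=WZ$ with $W^TW=\Id$. The matrix $W$ is unique, and it is real if $Y$ is real.
\item[(b)] If $\Phi(Y)=\Phi(Z)$ and $y_k$ is a multiple of $z_k$, then $y_k=\pm z_k$.
\item[(c)] The kernel of $A_Z$ consists of the matrices $KZ\in\cL$ with $K$ skew-symmetric.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a real $R$ with $ZR=\Id$. If $Y^TY=Z^TZ$, then $W=YR$ satisfies $W^TW=\Id$ and $W^TY=Z$, so $Y=WZ$. The converse and the uniqueness are clear. If $y_k=cz_k$, then row $k$ of $W$ is $ce_k^T$, and $WW^T=\Id$ gives $c^2=1$.

For (c), multiplying $Z^T\Delta+\Delta^TZ=0$ on the left by $R^T$ shows that $\Delta=KZ$ for some $K$. For such $\Delta$ we have $A_Z(\Delta)=Z^T(K+K^T)Z$, which vanishes exactly when $K$ is skew-symmetric.
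\end{proof}

By (a), $\nu(Z)$ counts the $Y\in\cL$ with $\Phi(Y)=\Phi(Z)$, up to row signs. By (c), the first step of Algorithm~\ref{alg} checks that $Z$ has rank $n$ and $A_Z$ is injective.

\begin{lemma}[Dependence on the trial matrix]\label{lem:rank}
\begin{enumerate}
\item[(a)] For $Y$ in a neighborhood of a generic point of $\cL$, the spaces $\cS(Y)$ and $\cK(Y)$ form smooth vector bundles.
\item[(b)] If Algorithm~\ref{alg} accepts some $Z^0$, then there is a nonzero polynomial $p$ over $\F$, of degree at most $4n^2N^2$, such that it accepts every $Z$ with $p(Z)\ne0$. This holds whichever rows it selects.
\end{enumerate}
\end{lemma}

\begin{proof}
For symmetric $\Omega$ we have $\langle\Omega,A_{Z_J}(\Delta)\rangle=2\sum_{l\in J}\delta_l^T\Omega z_l$. Thus $\cS(Z,J)$ is the orthogonal complement of the range of $A_{Z_J}$ among symmetric matrices.

Let $b_1,\dots,b_d$ be the basis of $L_k$. A vector $v\in L_k$ lies in $\cK_k(Z,J)$ exactly when $b_i^T\Omega v=0$ for all $i$ and all stresses. Equivalently, each $vb_i^T+b_iv^T$ lies in the range of $A_{Z_J}$. Consider the linear map
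\[
B_{k,J}(Z):\ (v,\Delta^1,\dots,\Delta^d)\longmapsto\big(vb_i^T+b_iv^T-A_{Z_J}(\Delta^i)\big)_{i=1}^d
\]
on $L_k\times(\cL_J)^d$. Its matrix has at most $N+nN^2$ columns, and its entries are affine functions of the coordinates of $Z$ over $\F$. Projecting its kernel onto the component $v$ gives
\begin{equation}\label{eq:dim}
\dim\cK_k(Z,J)=\dim\ker B_{k,J}(Z)-d\,\dim\ker A_{Z_J}.
\end{equation}

At a generic point, all these matrices have their largest rank, so their ranks are locally constant. Hence $\cS(Y)$ has a smooth local basis. In terms of this basis, $\cK(Y)$ is the kernel of a smooth matrix function, and its dimension is constant by \eqref{eq:dim}. This proves (a).

For (b), let $k_1,\dots,k_n$ be the order in which the rows of $Z^0$ are removed, and put $J_t=\{k_t,\dots,k_n\}$. In each of the matrices $Z$, $A_Z$, and $B_{k_t,J_t}(Z)$ for $t\in[n]$, choose a largest minor that is nonzero at $Z^0$. Let $p$ be their product. Its degree is at most $n+nN+n(N+nN^2)\le4n^2N^2$.

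If $p(Z)\neq0$, then $Z$ has rank $n$ and $A_Z$ is injective, so every $A_{Z_J}$ is injective. By \eqref{eq:dim}, $\dim\cK_{k_t}(Z,J_t)\le1$ for all $t$. Given a nonempty $J$, take the smallest $t$ with $k_t\in J$. Then $J\subseteq J_t$, and \eqref{eq:mono} gives $\dim\cK_{k_t}(Z,J)=1$. So \eqref{eq:crit} holds at $Z$, and the loop cannot stall.
\end{proof}

\begin{lemma}[Competitors have the same stresses]\label{lem:share}
Assume $(A_1)$ and $(A_2)$, and let $G=\Phi(Z)$.
\begin{enumerate}
\item[(a)] If $Y$ lies in the complexification of $\cL$ and $\Phi(Y)=G$, then $Y$ lies in the complexification of $\cK(Z)$.
\item[(b)] If $A_Z$ is injective, then the fiber $\{Y\in\cL:\Phi(Y)=G\}$ is finite and consists of generic points. Otherwise, every neighborhood of $Z$ contains infinitely many points of this fiber.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ be a polynomial over $\F$ on the symmetric matrices with $h(G)=0$. Since $Z$ is generic, $h\circ\Phi$ is the zero polynomial on $\cL$. Differentiating it at any real or complex $Y$ with $\Phi(Y)=G$ gives
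\begin{equation}\label{eq:grad}
\Pi_k\,\nabla h(G)\,y_k=0\qquad\text{for all }k.
\end{equation}
Taking $Y=Z$ shows that $\nabla h(G)$ is a stress. By (F1), these gradients span a space of dimension $\binom{N+1}2-\rank A_Z=\dim\cS(Z)$. They therefore span $\cS(Z)$. Now \eqref{eq:grad} says that the real and imaginary parts of $y_k$ lie in $\cK_k(Z)$, which proves (a).

If $A_Z$ is injective, then $\trdeg_\F\F(G)=\dim\cL$ by (F1). For $Y$ in the fiber we have $\F(G)\subseteq\F(Y)$, so $Y$ is generic and $A_Y$ is injective. The fiber is therefore discrete. It is also compact, because $\operatorname{tr}\Phi(Y)=\|Y\|_F^2$, and hence it is finite.

If $A_Z$ is not injective, then $\Phi$ has constant rank less than $\dim\cL$ near $Z$. The fiber is then locally a manifold of positive dimension.
\end{proof}

The next lemma shows that $\Phi$ maps $\cK(Z)$ into the image of its linearization. It is a form of the classical linearity of the fibers of a Gauss map, which is also used in \cite{GHT}. We give a direct proof.

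\begin{lemma}[The image lies in a linear space]\label{lem:flat}
Assume $(A_1)$ and $(A_2)$. Let $\cK=\cK(Z)$ and $\cT=A_Z(\cK)$. Then $\Phi(\cK)\subseteq\cT$.
\end{lemma}

\begin{proof}
For symmetric $\Theta$, let $M_\Theta$ be the masked operator on $\cL$ that replaces each row $y_k$ by $\Pi_k\Theta y_k$. It is self-adjoint, it depends linearly on $\Theta$, and
\[
\langle\Theta,A_Z(V)\rangle=2\langle M_\Theta Z,V\rangle,\qquad\langle\Theta,\Phi(V)\rangle=\langle M_\Theta V,V\rangle .
\]
A symmetric $\Omega$ is a stress exactly when $M_\Omega Z=0$. If $\Omega_1,\dots,\Omega_r$ is a basis of $\cS(Z)$, then $\cK=\bigcap_i\ker M_{\Omega_i}$.

Fix $V\in\cK$ and a symmetric $\Theta$ orthogonal to $\cT$. It suffices to show that $\langle M_\Theta V,V\rangle=0$. The element $M_\Theta Z$ is orthogonal to $\cK$, so it lies in the sum of the ranges of the $M_{\Omega_i}$. Thus there are $\Delta^i\in\cL$ with
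\begin{equation}\label{eq:dec}
M_\Theta Z+\sum_{i=1}^rM_{\Omega_i}\Delta^i=0 .
\end{equation}
By Lemma~\ref{lem:rank}(a), there are smooth curves $\Omega_i(t)\in\cS(Z+t\Delta^i)$ and $V_i(t)\in\cK(Z+t\Delta^i)$ with $\Omega_i(0)=\Omega_i$ and $V_i(0)=V$. Put $\Theta_i=\Omega_i'(0)$. Differentiating $M_{\Omega_i(t)}(Z+t\Delta^i)=0$ and $M_{\Omega_i(t)}V_i(t)=0$ at $t=0$ gives
\begin{equation}\label{eq:diff}
M_{\Theta_i}Z+M_{\Omega_i}\Delta^i=0,\qquad M_{\Theta_i}V+M_{\Omega_i}V_i'(0)=0 .
\end{equation}
Pairing the second equation with $V$ and using $M_{\Omega_i}V=0$ yields $\langle M_{\Theta_i}V,V\rangle=0$. By \eqref{eq:dec} and the first equation in \eqref{eq:diff}, the matrix $\Theta-\sum_i\Theta_i$ is a stress, so its masked operator annihilates $V$. Hence $\langle M_\Theta V,V\rangle=\sum_i\langle M_{\Theta_i}V,V\rangle=0$.
\end{proof}

\begin{lemma}[Parity]\label{lem:parity}
Assume $(A_1)$ and $(A_2)$. If $A_Z$ is injective and $\dim\cK_k(Z)\ge2$ for all $k$, then $\nu(Z)$ is even.
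\end{lemma}

\begin{proof}
Let $\cK$ and $\cT$ be as in Lemma~\ref{lem:flat}. They have the same dimension $d$, since $A_Z$ is injective. The map $\Phi:\cK\to\cT$ is proper because $\operatorname{tr}\Phi(Y)=\|Y\|_F^2$. Define
\[
\mathcal B=\bigcup_{k=1}^n\Phi\big(\{Y\in\cK:y_k=0\}\big).
\]
This set is closed by properness. Each subspace $\{y_k=0\}$ has codimension at least two in $\cK$, so $\dim\mathcal B\le d-2$. By (F2), $\cT\setminus\mathcal B$ is connected.

The group of row sign changes preserves $\Phi$ and acts freely on the open set $\{Y\in\cK:\Phi(Y)\notin\mathcal B\}$. The quotient is a $d$-dimensional manifold, and $\Phi$ induces a proper smooth map $\bar\Phi$ from it to $\cT\setminus\mathcal B$.

Every element of $\mathcal B$ has rank less than $n$, so both $G=\Phi(Z)$ and $-G$ lie in $\cT\setminus\mathcal B$. By Lemma~\ref{lem:share}(a), $G$ has exactly $\nu(Z)$ preimages under $\bar\Phi$. By Lemma~\ref{lem:share}(b), the derivative is injective at each of them, so $G$ is a regular value. The matrix $-G$ is not positive semidefinite and has no preimage. By (F3), $\nu(Z)$ is even.
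\end{proof}

We now complete the proof of Theorem~\ref{thm:main}. Let $Z$ be generic, and suppose that $\dim\cK_k(Z,J)=1$. Apply Lemmas~\ref{lem:share}(a) and \ref{lem:lin}(b) to the submodel $\cL_J$. For real or complex rows $y_l$ satisfying the restrictions, they give
\begin{equation}\label{eq:peel}
\sum_{l\in J}y_ly_l^T=\sum_{l\in J}z_lz_l^T
\iff
y_k=\pm z_k\ \text{ and }\sum_{l\in J\setminus\{k\}}y_ly_l^T=\sum_{l\in J\setminus\{k\}}z_lz_l^T .
\end{equation}

Suppose first that Algorithm~\ref{alg} accepts some matrix. By Lemma~\ref{lem:rank}(b), it accepts every generic $Z$. Applying \eqref{eq:peel} at each step shows that every complex solution of \eqref{eq:prob} is diagonal.

Since $A_Z$ is injective, $\F(Z)$ is a finite extension of $\F(G)$, where $G=\Phi(Z)$. An embedding $\F(Z)\to\mathbb C$ that fixes $\F(G)$ sends $Z$ to a complex point of the model with Gram matrix $G$. It therefore fixes every entry of every $z_kz_k^T$. In characteristic zero, an element fixed by all such embeddings lies in $\F(G)$. This proves (I).

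Suppose instead that the algorithm rejects every matrix, and let $Z$ be generic. Then $Z$ has rank $n$. If $A_Z$ is not injective, then $\nu(Z)=\infty$ by Lemma~\ref{lem:share}(b). Otherwise, the loop stalls at a nonempty $J$ with $\dim\cK_k(Z,J)\ge2$ for all $k\in J$. By \eqref{eq:peel}, $\nu(Z)$ equals the number $\nu(Z_J)$ computed in $\cL_J$, which is even by Lemma~\ref{lem:parity}. This proves (II).

Finally, in case (I), the proof of Lemma~\ref{lem:rank}(b) gives \eqref{eq:crit} at every generic point. Conversely, \eqref{eq:crit} at a generic point gives $\nu(Z)=1$ by \eqref{eq:peel}, which excludes (II). \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:rp}}

By Lemma~\ref{lem:lin}(c) and \eqref{eq:dim}, the algorithm needs $O(n^2)$ rank computations on rational matrices of polynomial size and bit length. Each takes polynomial time. If the model is not identified, it is in case (II), and every input is rejected. Otherwise, the algorithm accepts whenever the polynomial $p$ of Lemma~\ref{lem:rank}(b) is nonzero. By the Schwartz--Zippel lemma \cite{Sch}, $p(Z)=0$ has probability at most $\deg p/M\le4n^2N^2/M$. \hfill$\square$

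\subsubsection{Proofs of Corollaries~\ref{cor:svar} and \ref{cor:sem}}

For the SVAR, put $Z=f(\theta)^T$. Then $\theta P\in\mathcal R$ exactly when $P^TZ\in\cL$, so $\theta$ is identified up to signs exactly when $\nu(Z)=1$. The map $\theta\mapsto Z$ is a submersion from $\mathcal R$ to $\cL$, so preimages of null sets are null. Padding does not change $\nu$. Corollary~\ref{cor:svar} now follows from Theorem~\ref{thm:main}.

For the graph, put $z_k=\omega_k^{-1/2}(e_k-\Lambda e_k)$. This is a diffeomorphism from the parameter space onto the invertible matrices in $\cL$ with positive diagonal, and the inverse covariance of $X$ is $\Phi(Z)$. In case (I), the formulas
\[
\omega_k=\frac1{(z_kz_k^T)_{kk}},\qquad\Lambda_{ik}=-\frac{(z_kz_k^T)_{ik}}{(z_kz_k^T)_{kk}}\quad(i\ne k)
\]
give rational and generic identifiability.

In case (II), a generic $Z$ has a competitor $Y\in\cL$ that is not obtained from it by sign changes. By Lemma~\ref{lem:share}(b), we can take $Y$ either generic or arbitrarily close to $Z$. In both cases its diagonal entries are nonzero. After changing row signs, it gives a second parameter value with the same covariance. The complexity claim is Theorem~\ref{thm:rp}. \hfill$\square$

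\subsubsection{Proof of Proposition~\ref{prop:count}}

\emph{Necessity.} Padding does not change the $c_k$, so we may assume $(A_1)$. Let $Z$ be generic and $m=|J|$. Put $E=\spn\{z_k:k\in J\}$ and $E_k=L_k\cap E$, so that $\dim E_k\ge m-c_k$. The injective map $A_{Z_J}$ sends $\prod_{k\in J}E_k$ into the symmetric matrices with range in $E$. Hence
\[
m^2-\sum_{k\in J}c_k\le\sum_{k\in J}\dim E_k\le\binom{m+1}2,
\]
which is the inequality in \eqref{eq:count}.

Suppose that equality holds. Then $\dim E_k=m-c_k$, so $L_k+E=\R^N$ for all $k\in J$. Moreover, the range of $A_{Z_J}$ contains all symmetric matrices with range in $E$. For $\Omega\in\cS(Z,J)$, the vector $\Omega z_k$ is therefore orthogonal to both $E$ and $L_k$, and so it is zero. Thus $\Omega E=0$, and $E_k\subseteq\cK_k(Z,J)$. By \eqref{eq:crit}, some $E_k$ is a line, i.e., $c_k=m-1$. Equality then also holds for $J\setminus\{k\}$, and the claim follows by induction on $m$.

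\emph{Sufficiency.} Draw $Z$ with independent standard Gaussian entries. Given $Z$, draw independent standard Gaussian vectors $a_{k,1},\dots,a_{k,c_k}$ in $z_k^\perp$, and let $L_k$ be their orthogonal complement. By rotation invariance, the $L_k$ are independent and uniform on their Grassmannians, and given them, $Z$ has a density on $\cL$. The same is true of the model defined by any fixed subset of the restrictions. Almost surely $Z$ has rank $n$, and it suffices to show that it is almost surely identified.

We claim that each nonempty $J$ contains a row $k$ with the following property: almost surely, every $Y\in\cL_J$ with $\Phi(Y)=\Phi(Z_J)$ has $y_k\in\spn\{z_k\}$. By Lemma~\ref{lem:lin}(b), the rows can then be removed one at a time as in \eqref{eq:peel}, which proves the result.

Let $m$ and $E$ be as above. If $c_k\ge m-1$ for some $k\in J$, then $L_k\cap E$ is almost surely a line. Since $y_k\in E$ by Lemma~\ref{lem:lin}(a), the claim holds.

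Otherwise, \eqref{eq:count} gives $\sum_{k\in J}c_k>\binom m2$. A family of pairs in $J$ with union $I$ has at most $\binom{|I|}2\le\sum_{k\in I}c_k$ members. By Hall's theorem, we can assign to each pair $\{k,l\}\subseteq J$ its own restriction, taken from row $k$ or row $l$. Let $\cL'\supseteq\cL_J$ be the model defined by the assigned restrictions. For skew-symmetric $K$, the condition $KZ_J\in\cL'$ is a square linear system, and its determinant is a polynomial in the assigned vectors.

This polynomial is nonzero. To see this, choose vectors $r_l$ with $Z_Jr_l=e_l$, and use $r_l\in z_k^\perp$ for the restriction on row $k$ assigned to $\{k,l\}$. The system then reads $K_{kl}=0$ for all pairs. By Lemmas~\ref{lem:lin}(c) and \ref{lem:share}(b), almost surely only finitely many $Y\in\cL'$ satisfy $\Phi(Y)=\Phi(Z_J)$.

At least one restriction $a_{k,i}$ with $k\in J$ was left unassigned. Given $Z$ and $\cL'$, it is still Gaussian in $z_k^\perp$. It therefore almost surely excludes each of these finitely many $Y$ with $y_k\notin\spn\{z_k\}$. This proves the claim. \hfill$\square$

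\section{Examples}\label{sec:ex}

The following examples use zero restrictions with $N=n$ and can be checked by hand.

\subsection{An Identified Model with No Recursive Ordering}

Let $\cL$ consist of the matrices with the zeros of $Z$ below, and let
\[
Z=\begin{pmatrix}1&1&1&0\\1&0&0&1\\0&1&0&1\\0&0&1&1\end{pmatrix},\qquad
\Omega=\begin{pmatrix}2&-1&-1&-2\\-1&2&-1&-2\\-1&-1&2&-2\\-2&-2&-2&2\end{pmatrix}.
\]
Up to the order of the rows, this is the model of the strongly connected graph with edges $1\to4$, $4\to2$, $4\to3$, $2\to1$, and $3\to1$. No row has three zeros, so the rank condition of \cite{RWZ} fails.

The matrix $Z$ is invertible. If $A_Z(\Delta)=0$, the entries $(1,2)$, $(1,3)$, and $(2,3)$ force $\delta_1=0$. The entries $(i,i)$ and $(i,4)$ for $i\le3$ then force $\Delta=0$. Finally, $\Omega$ is a stress, and its principal submatrix on the support of each row has a one-dimensional kernel. Algorithm~\ref{alg} therefore accepts $Z$, and the model is identified.

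\subsection{Triangular and Cyclic Models}

For lower triangular matrices, $A_Z$ is generically onto, so $\cK_k(Z)=L_k$ has dimension $k$. Only the first row passes the test at the start. Each removal creates new stresses that allow the next row to pass. The loop in Algorithm~\ref{alg} therefore cannot be replaced by a single round.

For the directed cycle with $n\ge4$, each row has $n-2$ zeros, and \eqref{eq:count} holds with strict inequality for every $J$. Nevertheless, the model is not identified, by Proposition~\ref{prop:graph}(b). Thus the general position hypothesis in Proposition~\ref{prop:count} cannot be dropped, and no rule based only on the counts $c_k$ can replace the test.

\section{Conclusion}\label{sec:concl}

We gave a necessary and sufficient condition for homogeneous linear restrictions on the rows of a matrix to remove its orthogonal ambiguity at almost every point, together with a randomized polynomial-time test. This decides global identification in the SVAR framework of \cite{RWZ}, rotational uniqueness under prescribed zero loadings, and generic identifiability of linear causal models with feedback and independent errors.

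Three questions remain. We do not have a deterministic polynomial-time test. The rows removed at a generic point are identified even if the algorithm later stalls, but apart from Remark~\ref{rem:partial}, we do not characterize which other individual rows are identified. Lastly, our results do not cover restrictions across equations, correlated errors, or the identification of the unique variances in factor analysis.

\appendix

\section{Proof of Proposition~\ref{prop:graph}}

For an oriented graph, the map $A_{\Id}(\Delta)=\Delta+\Delta^T$ is injective on $\cL$, as observed in \cite{ADDOW}.

(a) For distinct nonadjacent $a$ and $b$, the matrix $\Omega=e_ae_b^T+e_be_a^T$ is a stress of $Z=\Id$. If $a\to k\leftarrow b$, then $\Pi_k\Omega v=0$ forces the entries $a$ and $b$ of $v$ to vanish. So if every edge belongs to a v-structure, then $\cK_k(\Id)=\spn\{e_k\}$ for all $k$. By \eqref{eq:mono}, the algorithm accepts $\Id$, and Corollary~\ref{cor:sem} applies.

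In a uniformly random oriented graph, each pair of vertices independently takes one of three states. Fix distinct $a$ and $k$. Each other vertex $b$ is a parent of $k$ and nonadjacent to $a$ with probability $1/9$, independently over $b$. Likewise, each $b$ satisfies $a\to b\to k$ with probability $1/9$. A union bound over $(a,k)$ and the two failure events gives the stated fraction.

(b) If the graph is acyclic, its parameters are recovered by regressing each variable on its parents. Otherwise, let $C$ be a strongly connected component with more than one vertex.

Consider first the model of the graph induced on $C$. Any two vertices of a set $F_k\cap C$ are adjacent, since there are no v-structures. Hence $\Phi$ takes values in the symmetric matrices supported on the diagonal and the adjacent pairs. This space has the same dimension as the model, so it is the range of $A_Z$ at a generic point. Every stress therefore vanishes on all the blocks $(F_k\cap C)\times(F_k\cap C)$, and $\dim\cK_k=|F_k\cap C|\ge2$ for all $k\in C$. By Lemma~\ref{lem:parity}, \eqref{eq:prob} has a nondiagonal solution $W_C$ for this model.

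Now let $a\notin C$ be a parent of $k\in C$, and let $b\in C$ be another parent of $k$. The vertices $a$ and $b$ are adjacent. An edge $b\to a$ would place $a$ in $C$, so $a\to b$. By strong connectivity, $a$ is a parent of every vertex of $C$. Thus each column outside $C$ is either unrestricted in all the rows of $C$ or zero in all of them. Extending $W_C$ by the identity gives a nondiagonal solution for the whole graph at a generic point, so the model is in case (II). \hfill$\square$

\section{Proof of Remark~\ref{rem:partial}}

Write an element of $\tilde\cL$ as $[Z,X]$. The last $n-m$ rows of $X$ form a lower triangular matrix $X_0$, which is invertible for almost every $X$. Fix such an $X$.

Suppose that $W$ solves \eqref{eq:prob} for $Z$ and that its $k$th row is not $\pm e_k^T$ for some $k\le m$. By a QL factorization, we can rotate the last $n-m$ rows of $W$ so that the last $n-m$ rows of $WX$ become lower triangular. This gives a nondiagonal solution for $[Z,X]$.

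Conversely, suppose that every solution for $Z$ has rows $\pm e_k^T$ for $k\le m$. A solution for $[Z,X]$ is then the direct sum of a diagonal matrix and an orthogonal $W_0$ for which $W_0X_0$ is lower triangular. So $W_0$ is lower triangular and orthogonal, and hence diagonal. \hfill$\square$

\end{document}
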